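\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bfs}{\boldsymbol{s}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\amb}{\mathrm{amb}}
\newcommand{\eavg}{\varepsilon_{\mathrm{avg}}}
\newcommand{\emax}{\varepsilon_{\max}}
\newcommand{\stir}[2]{\genfrac{\{}{\}}{0pt}{}{#1}{#2}}

\begin{document}
\title{The Tradeoff between Alphabet Size and Decoding Error for Composite DNA over Large Base Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A composite DNA symbol is a mixture of $q$ base letters, which we decode from $n$ noiseless reads. This paper asks how the smallest decoding error depends on the number $m$ of symbols when $q$ is large. For all $n\ge2$ and $m>q\ge2$ we determine this error, optimized over all mixtures and decoders, up to a factor that depends only on $n$. For fixed $n$ and $m=q^t$ with $1<t<n$, it decays as a power of $q$. The exponent is piecewise linear in $t$, is attained by Reed--Solomon codes, and for $n\ge4$ is constant on some intervals. Outside these intervals and finitely many other values of $t$, we also find the leading constant, and show that almost all symbols of an optimal alphabet are nearly uniform mixtures of one size. For $m=\binom q\omega$ with $\omega\to\infty$ and $\omega=o(q)$, the error exponent is, at all rates, the reliability function of the infinite-bandwidth Gaussian channel. In this regime the best alphabet recovers a strand of length $\ell$ with certainty after $\Theta(\omega+\log\ell/\log(q/\omega))$ expected reads, whereas the alphabet of all $\omega$-subsets needs at least $(\omega-1)\ln\ell$.
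\end{abstract}

\section{Introduction}\label{sec:intro}

Writing is the expensive step of DNA storage, so each synthesis cycle should carry as much information as possible. \emph{Composite DNA}~\cite{Anavy,Choi} writes a mixture of letters in every position of a strand. Each read returns one random letter of the mixture, and the mixture is inferred from several reads. In the combinatorial version of the method~\cite{PRYA} the letters are shortmers, so their number $q$ can be much larger than four. The customary alphabet there is the \emph{$\omega$-composite alphabet}, which consists of the $\binom q\omega$ uniform mixtures of $\omega$ letters. Its coverage was analyzed in~\cite{PGYA} and its capacity in~\cite{Sok}. Mixtures that maximize capacity were computed in~\cite{KYW}.

Cohen and Yaakobi~\cite{CY} considered two problems for this model. They computed the expected number $E(\ell,\omega)$ of reads needed to recover a strand of length $\ell$ over the $\omega$-composite alphabet. They also asked which $m$ mixtures are decoded most reliably from $n$ reads. They answered this for $m\le q+1$ and for $m\ge\binom{n+q-1}{n}$, and treated the case $(m,q)=(4,2)$. The same optimization appears in~\cite{Kva} as the classical case of multicopy state discrimination, where it is again solved for $m\ge\binom{n+q-1}{n}$. For fixed $n$ and large $q$, these results leave open all sizes between about $q$ and about $q^n$, including the size $\binom q\omega$ for $1<\omega<n$.

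Placing the two problems of~\cite{CY} side by side suggests a question. \emph{How small can the error and the coverage depth be for an alphabet as large as the $\omega$-composite one, and how many letters should its symbols mix?} Two effects compete. A narrow mixture often repeats a letter, which wastes a read, while wide mixtures must overlap.

We first determine the optimal error for all $n\ge2$ and $m>q$, up to a factor that depends only on $n$ (Theorem~\ref{th:main}). For fixed $n\ge2$ and $t>1$, and $m=q^{t+o(1)}$, it equals $q^{-d_n(t)+o(1)}$, where
\begin{equation}\label{eq:d}
d_n(t)\triangleq\max_{j\in\{2,\dots,n+1\}}\,(n-j+1)\min\Big\{\frac12,\;1-\frac tj\Big\}.
\end{equation}
This curve is analogous to the diversity--multiplexing tradeoff of~\cite{ZT}, but for $n\ge4$ it has flat steps. With four reads, for instance, the alphabet can grow from $q^{4/3}$ to $q^{3/2}$ symbols at the cost of only a constant factor in the error. On the sloped pieces we find the leading constant, and prove that almost all symbols of an optimal alphabet are close to uniform mixtures of $qm^{-1/j}$ letters, where $j$ is the maximizer in~\eqref{eq:d} (Theorem~\ref{th:sharp}).

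We then take $m=\binom q\omega$, where $\omega$ and $q/\omega$ tend to infinity. The optimal error exponent, to the base $q/\omega$, is $(\sqrt n-\sqrt\omega)^2+o(n)$ for $\omega\le n\le4\omega$ and $n/2-\omega+o(n)$ for $n\ge4\omega$ (Theorem~\ref{th:grow}). From this we obtain the optimal coverage depth up to a factor $1+o(1)$ (Theorem~\ref{th:cov}). All of our results concern noiseless reads and are informative when $q$ is large. We do not determine the leading constant on the flat steps.

The closest earlier analysis is that of Ling and Scarlett~\cite{LS}. They found exact error exponents when each codeword is a multiset of $M\to\infty$ molecules and the number of reads is at least proportional to $M$. They identified seeing too few distinct molecules as the dominant error event, and Lemma~\ref{lm:repeat} below adapts their counting argument. Their low-rate results overlap with the extreme case $n/\omega\to\infty$ of Theorem~\ref{th:grow}, and we claim no novelty for that case. For fixed $n$, and for $n$ a constant multiple of $\omega$, our mixtures contain far more letters than there are reads, which is outside their setting. Tamir and Weinberger~\cite{TW} allow arbitrary mixtures, and give achievable exponents when the number of reads is at least proportional to $q$. The Reed--Solomon set system that we use is due to Kautz and Singleton~\cite{KS}. Our main contribution is the matching lower bound for arbitrary mixtures.

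Section~\ref{sec:model} sets up the model. Section~\ref{sec:rs} gives the construction, and Section~\ref{sec:lower} develops the lower bounds. Sections~\ref{sec:fixed} and~\ref{sec:grow} treat a fixed and a growing number of reads, and Section~\ref{sec:cov} turns to the coverage depth. The proof of Theorem~\ref{th:sharp} is in the appendix.

\section{Composite Codes and Their Error Probabilities}\label{sec:model}

We follow the terminology of~\cite{CY}. The \emph{base alphabet} is $\Sigma_q=\{1,\dots,q\}$, $q\ge2$, and its elements are called \emph{letters}. A \emph{composite symbol} $c$ is a probability distribution on $\Sigma_q$. The $q$ point masses are the \emph{base symbols}, and they form the set $E_q$. An \emph{$(m,q)$-composite code}, or alphabet, is a set $\cC$ of $m$ composite symbols.

Reading $c$ independently $n$ times produces the word $\bfx\in\Sigma_q^n$ with probability $c(\bfx)\triangleq\prod_i c(x_i)$. For a set $G$ of letters or of words of equal length, $c(G)$ denotes its total probability. The \emph{observed distribution} of $\bfx$ is its vector of letter frequencies. There are $\binom{n+q-1}{n}$ such vectors.

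A \emph{decoder} is a map $\cD:\Sigma_q^n\to\cC$, and the error probability of $c\in\cC$ is
\[
\err(c)\triangleq c(\{\bfx:\cD(\bfx)\ne c\}).
\]
The \emph{maximum likelihood decoder} (MLD) outputs a symbol that maximizes $c(\bfx)$, with ties broken by a fixed order. It depends only on the observed distribution, it minimizes the average error, and it never errs on a base symbol.

\begin{problem}\label{prob:err}
For large $q$, find the dependence on $m$ and $n$ of
\[
\eavg^n(m,q)\triangleq\inf_{\cC,\cD}\frac1m\sum_{c\in\cC}\err(c)
\qquad\text{and}\qquad
\emax^n(m,q)\triangleq\inf_{\cC,\cD}\max_{c\in\cC}\err(c),
\]
where $\cC$ ranges over all $(m,q)$-composite codes.
\end{problem}

These quantities correspond to $1-\mathrm{VAL}^n_{\mathrm{avg}}(m,q)$ and $1-\mathrm{VAL}^n_{\min}(m,q)$ in~\cite{CY}. There the decoder sees only the observed distribution, and is later taken to be the MLD. Our lower bounds hold for every decoder and our upper bounds use the MLD, so the results are valid under each of these conventions.

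Let $\amb_n(c)$ be the probability that some other symbol of $\cC$ contains all $n$ reads of $c$ in its support. Under the MLD, $\err(c)\le\amb_n(c)$.

\section{Alphabets from Reed--Solomon Codes}\label{sec:rs}

The symbols of our codes are identified as soon as enough distinct letters have been read. Denote by $\stir ni$ the number of partitions of an $n$-set into $i$ nonempty classes.

\begin{lemma}\label{lm:occ}
Let $V$ be the number of distinct letters among $n$ reads of a uniform mixture of $w$ letters. For $1\le i\le n$,
\[
\mathbf P[V=i]=\stir ni\frac{w(w-1)\cdots(w-i+1)}{w^n},
\qquad
\mathbf P[V\le i]\le\binom ni\Big(\frac iw\Big)^{n-i}.
\]
\end{lemma}
\begin{proof}
For the identity, partition the reads according to their letter. If $V\le i$, then some $i$ reads contain every letter that appears. For a fixed choice of these reads, each other read repeats one of their letters with probability at most $i/w$.
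\end{proof}

For $2\le j\le w$, a \emph{$(w,j)$-packing} is a family of $w$-subsets of $\Sigma_q$, any two of which share fewer than $j$ letters. We identify a set with the uniform distribution on it. The second part of the next lemma is the construction of~\cite{KS}.

\begin{lemma}\label{lm:rs}
Let $2\le j\le w$.
\begin{enumerate}
\item If $\cC$ consists of a $(w,j)$-packing, with or without $E_q$, then every member $c$ of the packing has $\amb_n(c)\le\mathbf P[V\le j-1]$.
\item If $p\ge w$ is a prime power and $wp\le q$, then there is a $(w,j)$-packing of size $p^j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Any $j$ distinct letters lie in the support of at most one symbol, which gives the first part. For the second, fix $W\subseteq\mathbb F_p$ of size $w$ and embed $W\times\mathbb F_p$ in $\Sigma_q$. Take the graphs over $W$ of all polynomials of degree less than $j$. Two such polynomials agree in fewer than $j$ points.
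\end{proof}

\begin{example}
Let $q=256$, the number of shortmers of length four, and let $n=10$. The $2$-composite alphabet has $32640$ symbols, and its average error under the MLD is $2^{-9}(1-\frac1{255})\approx1.9\cdot10^{-3}$. With $p=w=16$ and $j=4$, Lemma~\ref{lm:rs} gives $65536$ symbols, each with error at most
\[
\frac{16+511\cdot16\cdot15+9330\cdot16\cdot15\cdot14}{16^{10}}<2.9\cdot10^{-5}.
\]
\end{example}

\section{Lower Bounds for Arbitrary Mixtures}\label{sec:lower}

Throughout this section, a code $\cC$ and a decoder $\cD$ for $n\ge2$ reads are fixed. The letters of one symbol may have very different probabilities, so we separate them by size. For an interval $I$, the \emph{mass of $c$ in $I$} is $\sum_{x:\,c(x)\in I}c(x)$.

The first lemma accounts for errors caused by repeated letters.

\begin{lemma}\label{lm:repeat}
Let $1\le i\le n$, $u\ge0$, $v>0$ and $0<\alpha\le1$, and put $\sigma=qv/\alpha$. Among the symbols with mass at least $\alpha$ in $[u,v]$, all but at most $2\sigma^i$ satisfy
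\[
\err(c)\ge\tfrac12\,\alpha^iu^{n-i},
\]
where $u^0=1$.
\end{lemma}
\begin{proof}
For $\bfx\in\Sigma_q^i$, let $\bfx^+$ be $\bfx$ followed by $n-i$ copies of $x_1$. For a symbol $c$ with the stated mass, put
\[
S_c=\{x:u\le c(x)\le v\},\qquad G_c=\{\bfx\in S_c^i:\cD(\bfx^+)=c\}.
\]
Every $\bfx\in S_c^i$ has $c(\bfx^+)\ge u^{n-i}c(\bfx)$ and $c(\bfx)\le v^i$. Hence
\[
\err(c)\ge u^{n-i}\,c(S_c^i\setminus G_c)\ge u^{n-i}(\alpha^i-v^i|G_c|).
\]
If $c$ violates the claimed bound, then $|G_c|>\frac12(\alpha/v)^i$. The sets $G_c$ are disjoint subsets of $\Sigma_q^i$, so this happens for at most $2\sigma^i$ symbols.
\end{proof}

The second lemma accounts for errors caused by overlaps between wide mixtures, and it is responsible for the flat steps of $d_n$. We use the first reads to narrow the code to a list and the remaining reads to decide within the list. This splitting goes back to Shannon, Gallager and Berlekamp~\cite{SGB}.

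\begin{lemma}\label{lm:overlap}
Let $1\le i\le n$, $v>0$ and $0<\alpha\le1$, and put $\sigma=qv/\alpha$. Among the symbols with mass at least $\alpha$ in $[0,v]$, all but at most $4\sigma^i$ satisfy
\[
\err(c)\ge\tfrac14\,\alpha^n(6\sigma)^{-(n-i)}.
\]
\end{lemma}
\begin{proof}
Call these symbols \emph{wide}. If $\sigma<1$ there are none, so assume that $\sigma\ge1$. Put
\[
L=\lceil2\sigma\rceil\le3\sigma,\qquad r=n-i+1,\qquad\delta=L\Big(\frac{\alpha}{2L}\Big)^r.
\]
Let $\tilde c(x)=c(x)$ if $c(x)\le v$ and $\tilde c(x)=0$ otherwise. Extend $\tilde c$ to words and sets in the same way as $c$.

We first show that, for any decoder of $r$ reads and any set $\mathcal L$ of $L$ wide symbols, some member of $\mathcal L$ has error at least $\delta$. Partition $\Sigma_q$ into sets $Z_{c'}$, $c'\in\mathcal L$, by assigning each letter $x$ to a symbol $c'$ that maximizes $\tilde c'(x)$. Then $c'$ also maximizes $\tilde c'(\bfy)$ for every $\bfy\in Z_{c'}^r$. Each word is decoded to at most one member of $\mathcal L$, so the sum of the $L$ error probabilities is at least
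\begin{equation}\label{eq:cells}
\sum_{\bfy\in\Sigma_q^r}\Big(\sum_{c\in\mathcal L}\tilde c(\bfy)-\max_{c\in\mathcal L}\tilde c(\bfy)\Big)\ge\sum_{c\ne c'}\tilde c(Z_{c'})^r,
\end{equation}
where the last sum is over ordered pairs in $\mathcal L$. Moreover,
\[
\sum_{c\ne c'}\tilde c(Z_{c'})=\sum_{c\in\mathcal L}\tilde c(\Sigma_q)-\sum_{x\in\Sigma_q}\max_{c\in\mathcal L}\tilde c(x)\ge L\alpha-qv\ge\frac{L\alpha}2.
\]
There are at most $L^2$ pairs. By convexity, \eqref{eq:cells} is at least $L^2(\alpha/(2L))^r=L\delta$, as required.

For a wide symbol $c$, let $G_c$ be the set of prefixes $\bfx\in\Sigma_q^{i-1}$ such that the decoder $\bfy\mapsto\cD(\bfx,\bfy)$ has error less than $\delta$ on $c$. By the previous paragraph, each prefix lies in at most $L-1\le2\sigma$ of these sets, so $\sum_c|G_c|\le2\sigma q^{i-1}$. Conditioning on the prefix gives
\[
\err(c)\ge\delta\,\tilde c(\Sigma_q^{i-1}\setminus G_c)\ge\delta(\alpha^{i-1}-v^{i-1}|G_c|).
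\]
At most $4\sigma^i$ wide symbols have $|G_c|>\frac12(\alpha/v)^{i-1}$. The others satisfy
\[
\err(c)\ge\tfrac12\delta\alpha^{i-1}=\tfrac14\alpha^n(2L)^{-(n-i)}\ge\tfrac14\alpha^n(6\sigma)^{-(n-i)}.\qedhere
\]
\end{proof}

We now choose the intervals according to the size of the code. Write $m=q+k$ with $k\ge1$. For $2\le j\le n+1$ define
\begin{equation}\label{eq:psi}
p_j\triangleq\min\big\{k,\max\{\sqrt q,k^{1/j}\}\big\},\qquad
\psi_j\triangleq\Big(\frac{p_j}q\Big)^{n-j+1},\qquad
\Psi\triangleq\min_{2\le j\le n+1}\psi_j.
\end{equation}
The sequence $p_j$ is nonincreasing, and $\Psi\le\psi_{n+1}=1$. Let
\begin{equation}\label{eq:J}
J\triangleq\min\big\{n,\max\{2,\lceil2\log_qk\rceil\}\big\}.
\end{equation}
Then $k>q^{h/2}$ for $2\le h<J$, and $k>q^{J/2}$ is possible only if $J=n$.

\begin{lemma}\label{lm:bands}
Let $0<\alpha\le1$ and $A\ge6/\alpha$. Put $\theta_1=\infty$ and $\theta_h=p_h/(Aq)$ for $2\le h\le J$.
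\begin{enumerate}
\item Let $1\le h<J$ and $u>0$. The symbols with mass at least $\alpha$ in $[u,\theta_h]$ satisfy $\err(c)\ge\frac12\alpha^hu^{n-h}$, with at most $q$ exceptions if $h=1$ and at most $4k/(A\alpha)$ exceptions if $h\ge2$.
\item Let $\psi=\psi_J$ if $k\le q^{J/2}$, and $\psi=1$ otherwise. The symbols with mass at least $\alpha$ in $[0,\theta_J]$ satisfy $\err(c)\ge\frac14\alpha^n\psi$, with at most $4k/(A\alpha)$ exceptions.
\end{enumerate}
\end{lemma}
\begin{proof}
1) At most $q$ symbols are decoded from constant words. Every other symbol has $\err(c)\ge\sum_xc(x)^n$, which is at least $\alpha u^{n-1}$ under the hypothesis for $h=1$. For $2\le h<J$ we have $p_h^h=k$, and Lemma~\ref{lm:repeat} applies with $i=h$ and $\sigma=p_h/(A\alpha)$.

2) Here $\sigma=p_J/(A\alpha)$. If $k>q^{J/2}$, then $J=n$ and $p_n^n=k$, and we apply Lemma~\ref{lm:repeat} with $i=n$ and $u=0$. Otherwise $p_J=\min\{k,\sqrt q\}$. In this case $p_J^{J-1}\le k$: this is clear for $J=2$, and follows from $k>q^{(J-1)/2}$ for $J\ge3$. Apply Lemma~\ref{lm:overlap} with $i=J-1$. There are at most $4\sigma^{J-1}\le4k/(A\alpha)$ exceptions. Since $6\sigma\le p_J\le q/p_J$, we also have $(6\sigma)^{-(n-J+1)}\ge\psi_J$.
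\end{proof}

\section{Optimal Alphabets for a Fixed Number of Reads}\label{sec:fixed}

The next theorem is our main result. Since $J\le n$, it solves Problem~\ref{prob:err} up to a factor that depends only on $n$.

\begin{theorem}\label{th:main}
Let $q,n\ge2$ and $m=q+k$ with $k\ge1$, and let $\Psi$ and $J$ be given by~\eqref{eq:psi} and~\eqref{eq:J}. Then
\begin{gather*}
(8J^2)^{-n}\,\Psi\le\emax^n(m,q)\le(8J)^n\,\Psi,\\
\frac k{2m}(8J^2)^{-n}\,\Psi\le\eavg^n(m,q)\le\frac km(8J)^n\,\Psi.
\end{gather*}
\end{theorem}
\begin{proof}
\emph{Lower bounds.} Apply Lemma~\ref{lm:bands} with $\alpha=1/J$ and $A=8J^2$. Every symbol has mass at least $\alpha$ in one of the $J$ intervals
\[
[\theta_2,\theta_1],\ \dots,\ [\theta_J,\theta_{J-1}],\ [0,\theta_J].
\]
For $[\theta_{h+1},\theta_h]$ the lemma gives the bound $\frac12\alpha^hA^{-(n-h)}\psi_{h+1}$, and for $[0,\theta_J]$ it gives $\frac14\alpha^n\psi$. Each of these is at least $A^{-n}\Psi$. The total number of exceptions is at most $q+(J-1)k/(2J)<q+k/2$. Thus more than $k/2$ symbols have error at least $A^{-n}\Psi$, which proves both lower bounds.

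\emph{Upper bounds.} It suffices to find a code that contains $E_q$ and whose other $k$ symbols have error at most $(8J)^n\Psi$ under the MLD. We may assume that $(8J)^n\Psi<1$. If $J<n$, then $p_j=p_J<q$ for $j\ge J$, so $\psi_j$ increases from $j=J$ on. Hence in all cases $\Psi=\psi_j$ for some $2\le j\le J$. Our assumption then gives $p_j/q<1/(8J)$.

If $k\le\sqrt q$, let $p=k=p_j$. Otherwise, let $p$ be a prime in $[p_j,2p_j]$, which exists by Bertrand's postulate. Put $w=\lfloor q/p\rfloor$. Since $q/p>4J$, we have $w\ge j$ and $w\ge q/(4p_j)$.

There is a $(w,j)$-packing of size $k$. In the first case, take $k$ disjoint sets. In the second case $w\le\sqrt q\le p$ and $p^j\ge k$, so Lemma~\ref{lm:rs} provides one. After adding $E_q$, Lemmas~\ref{lm:occ} and~\ref{lm:rs} bound the error of each member of the packing by
\[
\binom n{j-1}\Big(\frac{j-1}w\Big)^{n-j+1}\le2^n\Big(\frac{4Jp_j}q\Big)^{n-j+1}\le(8J)^n\Psi.\qedhere
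\]
\end{proof}

For $k=1$ we get $\Psi=q^{1-n}$, which is the exact worst-case error under the MLD found in~\cite{CY}. That paper also shows that the MLD need not minimize the worst-case error of a given code. By Theorem~\ref{th:main}, once the code is optimized, the loss is at most a factor that depends only on $n$.

\begin{corollary}\label{cor:d}
Fix $n\ge2$ and $t>1$, and let $m=q^{t+o(1)}$ as $q\to\infty$. Then both $\eavg^n(m,q)$ and $\emax^n(m,q)$ equal $q^{-d_n(t)+o(1)}$. Furthermore, for every integer $3\le j\le n/2+1$,
\[
d_n(t)=\frac{n-j+1}2\qquad\text{whenever}\qquad\frac{(j-1)(n-j+3)}{2(n-j+2)}\le t\le\frac j2,
\]
and this interval has positive length.
\end{corollary}
\begin{proof}
For $k\ge\sqrt q$, comparing~\eqref{eq:d} with~\eqref{eq:psi} gives
\begin{equation}\label{eq:psid}
\Psi=q^{-d_n(\log_qk)}.
\end{equation}
The first statement follows because $k/m\to1$ and $d_n$ is continuous.

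The left endpoint of the interval is $\frac{j-1}2+\frac{j-1}{2(n-j+2)}$, which lies strictly between $(j-1)/2$ and $j/2$. On the interval, the term of index $j$ in~\eqref{eq:d} equals $(n-j+1)/2$, and the terms of larger index are smaller. The term of index $h\le j-1$ is $g(h)=(n+1-h)(1-t/h)$. The function $g$ increases for $h^2\le t(n+1)$, and $t(n+1)\ge(j-1)^2$. Finally, $g(j-1)\le(n-j+1)/2$ exactly when $t$ is at least the left endpoint.
\end{proof}

On the sloped pieces of $d_n$ the construction is optimal to first order, and the shape of the symbols is forced. The hypothesis of the next theorem holds for all $t\in(1,n)$ outside the intervals on which $d_n$ is constant, with finitely many exceptions.

\begin{theorem}\label{th:sharp}
Fix $n\ge2$ and $1<t<n$. Assume that the maximum in~\eqref{eq:d} is attained at a unique $j$, and that $j<2t$. Let $m=q^{t+o(1)}$ as $q\to\infty$, and put $w=qm^{-1/j}$.
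\begin{enumerate}
\item Both $\eavg^n(m,q)$ and $\emax^n(m,q)$ equal
\[
(1+o(1))\stir n{j-1}w^{-(n-j+1)}.
\]
\item In any sequence of $(m,q)$-composite codes with average error $(1+o(1))\eavg^n(m,q)$, all but $o(m)$ symbols are within total variation distance $o(1)$ of a uniform mixture of $(1+o(1))w$ letters.
\end{enumerate}
\end{theorem}

\begin{example}
For $n=4$ and $m=\lfloor q^t\rfloor$, Theorems~\ref{th:main} and~\ref{th:sharp} give the following, under both error criteria.
\[
\begin{array}{c|c|c}
\text{range of }t&d_4(t)&\text{optimal error}\\\hline
1<t<4/3&3-3t/2&(1+o(1))\,m^{3/2}/q^3\\
4/3\le t\le3/2&1&\Theta(1/q)\\
3/2<t<12/5&2-2t/3&(7+o(1))\,m^{2/3}/q^2\\
12/5<t<4&1-t/4&(6+o(1))\,m^{1/4}/q
\end{array}
\]
In particular, an optimal alphabet of size $q^2$ mixes about $q^{1/3}$ letters per symbol and has error about $7q^{-2/3}$. The $2$-composite alphabet is half as large, and its error tends to $1/8$.
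\end{example}

\section{Results for a Growing Number of Reads}\label{sec:grow}

In this section $q\to\infty$, and $\omega$ and $m$ depend on $q$ in such a way that
\begin{equation}\label{eq:regime}
\omega\to\infty,\qquad K\triangleq q/\omega\to\infty,\qquad m=K^{(1+o(1))\omega}.
\end{equation}
The size $m=\binom q\omega$ qualifies, since $K^\omega\le\binom q\omega\le(eK)^\omega$. For $x,y>0$ define
\begin{equation}\label{eq:Phi}
\Phi(x,y)\triangleq\max_{0\le\rho\le1}\Big(\frac{\rho x}{1+\rho}-\rho y\Big)=
\begin{cases}
0,&x\le y,\\
(\sqrt x-\sqrt y)^2,&y\le x\le4y,\\
x/2-y,&x\ge4y.
\end{cases}
\end{equation}
This is the reliability function of the infinite-bandwidth Gaussian channel with capacity $x$ at rate $y$~\cite[Ch.~8]{Gal}. It is homogeneous of degree one, nondecreasing in $x$, and $1$-Lipschitz in each variable.

\begin{lemma}\label{lm:dPhi}
For $N\ge2$ and $t>0$ it holds that $d_N(t)\le\Phi(N+1,t)$.
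\end{lemma}
\begin{proof}
Consider a term of~\eqref{eq:d} in which $a=\min\{1/2,1-t/j\}$ is positive. Then $j\ge t/(1-a)$, so the term is at most $a(N+1)-at/(1-a)$. This is the expression in~\eqref{eq:Phi} at $\rho=a/(1-a)\le1$.
\end{proof}

To bound the error from below, we regard a block of reads as a single letter and apply Theorem~\ref{th:main}. The upper bound uses random coding with Gallager's parameter $\rho$~\cite{Gal}.

\begin{theorem}\label{th:grow}
Assume~\eqref{eq:regime}, and let $n=n(q)\ge1$ be arbitrary. Then both $\eavg^n(m,q)$ and $\emax^n(m,q)$ equal
\[
K^{-\Phi(n,\omega)+o(n+\omega)}.
\]
Moreover, there are $(m,q)$-composite codes in which every symbol has $\amb_n(c)\le K^{-\Phi(n,\omega)+o(n+\omega)}$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Fix an integer $T\ge2$, and put
\[
b=\lceil\omega/T\rceil,\qquad Q=\binom{q+b-1}b,\qquad N=\lceil n/b\rceil+1.
\]
Additional reads cannot increase the optimal average error, so give the decoder $N$ blocks of $b$ reads each. The observed distribution of a block takes one of $Q$ values. Each $c\in\cC$ induces a distribution on these values, with mean $c$, so $\cC$ induces an $(m,Q)$-composite code. The MLD for the $Nb$ reads is a function of the $N$ observed distributions. Therefore
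\[
\eavg^n(m,q)\ge\eavg^N(m,Q).
\]

From $(q/b)^b\le Q\le(e(q+b)/b)^b$ we get $\ln Q=(1+o(1))b\ln K$. Hence $m\ge2Q$ for large $q$, and $t\triangleq\log_Q(m-Q)\to T$. In particular, the parameter $J$ for $(N,m,Q)$ is bounded in terms of $T$ alone. Theorem~\ref{th:main}, \eqref{eq:psid} and Lemma~\ref{lm:dPhi} give
\[
-\ln\eavg^n(m,q)\le\Phi(N+1,t)\ln Q+O_T(N).
\]
We have $(N+1)b\le n+3b$, $tb=(1+o(1))\omega$ and $N\le n+1$. By the properties of $\Phi$,
\[
-\log_K\eavg^n(m,q)\le\Phi(n,\omega)+\frac{3\omega}T+o(n+\omega).
\]
Since $T$ is arbitrary, the lower bound follows.

\emph{Upper bound.} It suffices to prove the statement about $\amb_n$. Assume first that $n\le\omega\ln K$. Let $\rho$ attain the maximum that defines $\Phi(n,\omega)$, and put
\[
p=\lceil K^{1/(1+\rho)}\rceil,\qquad w=\lfloor q/p\rfloor\ge\tfrac14\,\omega K^{\rho/(1+\rho)}.
\]
Choose $2m$ independent uniformly random functions from $\Sigma_w$ to $\Sigma_p$, and regard their graphs as $w$-subsets of $\Sigma_q$. Suppose that the reads of one graph show $i$ distinct letters. The probability that another of the chosen graphs contains them all is at most $\min\{1,2mp^{-i}\}\le(2mp^{-i})^\rho$. By Lemma~\ref{lm:occ}, the expected ambiguity probability of each graph is at most
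\[
(2m)^\rho\sum_{i=0}^n\binom ni\Big(\frac nw\Big)^{n-i}p^{-\rho i}=(2m)^\rho\Big(\frac nw+p^{-\rho}\Big)^n.
\]
Fix a choice for which the average over the $2m$ graphs obeys this bound, and keep the best $m$ of them. Each of these has
\[
\amb_n(c)\le\eta_n\triangleq4m^\rho\Big(1+\frac{4n}\omega\Big)^nK^{-\rho n/(1+\rho)}=K^{-\Phi(n,\omega)+o(n+\omega)}.
\]
If $\eta_n<1$, the retained graphs are distinct and form the required code. If $\eta_n\ge1$, any code will do.

For $n>\omega\ln K$, use the code just constructed for $n_0=\lceil\omega\sqrt{\ln K}\rceil$ reads. Any two of its symbols satisfy $c(\operatorname{supp}c')^{n_0}\le\eta_{n_0}=K^{-n_0(1/2-o(1))}$. Since $\omega=o(n)$, the union bound gives
\[
\amb_n(c)\le m\,\eta_{n_0}^{n/n_0}=K^{-n/2+o(n)}=K^{-\Phi(n,\omega)+o(n)}.\qedhere
\]
\end{proof}

\section{The Coverage Depth of Optimal Alphabets}\label{sec:cov}

A read of a strand $\bfs\in\cC^\ell$ consists of one independent letter from each of its $\ell$ symbols. The strand is \emph{recovered} once, at every index, exactly one symbol of $\cC$ contains all the letters seen so far in its support. Let $X_{\bfs}$ be the number of reads until this happens. For the $\omega$-composite alphabet with $2\le\omega<q$, its expectation is the quantity $E(\ell,\omega)$ of~\cite{CY}, where it is shown that
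\begin{equation}\label{eq:CY}
E(\ell,\omega)\ge\frac{\ln\ell}{\ln\frac{\omega}{\omega-1}}.
\end{equation}
The right-hand side is at least $(\omega-1)\ln\ell$.

\begin{problem}
Find $E^*(\ell,m,q)\triangleq\inf_{\cC}\mathbf E[X_{\bfs}]$, where $\cC$ ranges over all $(m,q)$-composite codes and $\bfs$ is uniform on $\cC^\ell$.
\end{problem}

The following lemma reduces this problem to the bounds of the previous sections.

\begin{lemma}\label{lm:cov}
For every $n\ge1$,
\[
E^*(\ell,m,q)\ge(n+1)\Big(1-\big(1-\eavg^n(m,q)\big)^\ell\Big).
\]
If every symbol of $\cC$ has $\amb_n(c)\le\eta<1/\ell$, then $\mathbf E[X_{\bfs}]\le n/(1-\ell\eta)$ for every $\bfs\in\cC^\ell$.
\end{lemma}
\begin{proof}
If $X_{\bfs}\le n$, then the MLD applied to the first $n$ reads is correct at all $\ell$ indices. For uniform $\bfs$ these events are independent, so $\mathbf P[X_{\bfs}\le n]\le(1-\eavg^n(m,q))^\ell$. For the second statement, split the reads into consecutive batches of size $n$. Each batch alone recovers the strand with probability at least $1-\ell\eta$, independently of the others.
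\end{proof}

\begin{theorem}\label{th:cov}
The following hold as $q\to\infty$.
\begin{enumerate}
\item Fix $t>1$, $n\ge2$ and $\lambda$ with $d_{n-1}(t)<\lambda<d_n(t)$, where $d_1=0$. If $m=q^{t+o(1)}$ and $\ell=q^{\lambda+o(1)}$, then $E^*(\ell,m,q)\to n$.
\item Assume~\eqref{eq:regime}, let $\ell=\ell(q)\ge1$ be arbitrary, and put $\lambda=\log_K\ell$. Then $E^*(\ell,m,q)=(1+o(1))n^*$, where
\[
n^*=\begin{cases}(\sqrt\omega+\sqrt\lambda)^2,&\lambda\le\omega,\\2(\omega+\lambda),&\lambda\ge\omega.\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
1) We have $\ell\,\eavg^{n-1}(m,q)\to\infty$. This follows from Corollary~\ref{cor:d} for $n\ge3$, and from $\eavg^1(m,q)\ge1-q/m$ for $n=2$. Lemma~\ref{lm:cov} gives $E^*\ge n-o(1)$.

Now let $j$ attain the maximum in~\eqref{eq:d}. Since $d_n(t)>0$, we have $t<j\le n$. Let $p$ be the least prime that is at least $\max\{\sqrt q,m^{1/j}\}$, and let $w=\lfloor q/p\rfloor$. By Lemmas~\ref{lm:occ} and~\ref{lm:rs}, there is a $(w,j)$-packing of size $m$ with $\amb_n(c)\le q^{-d_n(t)+o(1)}=o(1/\ell)$ for all $c$. Hence $E^*\le n+o(1)$.

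2) Note that $n^*\ge\omega$ and $\Phi(n^*,\omega)=\lambda$. Fix $0<\delta<1$. For $x\ge\omega$, the derivative of $\Phi(x,\omega)$ in $x$ is $\min\{1/2,1-\sqrt{\omega/x}\}$. Thus there is $\gamma>0$, depending only on $\delta$, such that
\begin{equation}\label{eq:slope}
\Phi((1+\delta)x,\omega)\ge\Phi(x,\omega)+\gamma x\qquad\text{for all }x\ge\omega.
\end{equation}
For $n=\lceil(1+\delta)n^*\rceil$, Theorem~\ref{th:grow} and~\eqref{eq:slope} give a code with $\ell\,\amb_n(c)\le K^{-\gamma n^*+o(n^*)}=o(1)$ for all $c$. By Lemma~\ref{lm:cov}, $E^*\le(1+\delta+o(1))n^*$.

For the lower bound, put $x=n^*/(1+\delta)$. If $x\ge\omega$, take $n=\lfloor x\rfloor$. Theorem~\ref{th:grow} and~\eqref{eq:slope} give $\ell\,\eavg^n(m,q)\ge K^{\gamma x-o(x)}\to\infty$. If $x<\omega$, take $n=\lfloor(1-\delta)\omega\rfloor$. The MLD then has at most $\binom{n+q-1}n=K^{(1-\delta+o(1))\omega}=o(m)$ possible outputs, so $\eavg^n(m,q)\to1$. In both cases Lemma~\ref{lm:cov} gives $E^*\ge(1-\delta-o(1))x$. Letting $\delta\to0$ completes the proof.
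\end{proof}

\begin{example}
Let $m=\binom q2$ and $\ell=\lfloor\sqrt q\rfloor$. Since $d_3(2)=1/3$ and $d_4(2)=2/3$, the optimal coverage depth tends to $4$. By~\eqref{eq:CY}, the $2$-composite alphabet, which stores the same amount of information, needs at least $\log_2\ell$ expected reads.
\end{example}

\appendix[Proof of Theorem~\ref{th:sharp}]

Since $t<n$, we have $d_n(t)>0$, and so $t<j\le n$. Put $r=n-j+1$ and $\beta=\stir n{j-1}$. Both $w=q^{1-t/j+o(1)}$ and $q/w$ grow as positive powers of $q$, and $q^j=mw^j$.

\emph{Step 1: the upper bound.} Let $p$ be the least prime that is at least $m^{1/j}$. By the prime number theorem, $p=(1+o(1))m^{1/j}$. Thus $w'=\lfloor q/p\rfloor$ equals $(1+o(1))w$, and $j\le w'\le p$ for large $q$ because $t<j<2t$. Lemma~\ref{lm:rs} gives a $(w',j)$-packing of size $m$. By the identity in Lemma~\ref{lm:occ}, each of its symbols has error at most $(1+o(1))\beta w^{-r}$.

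Since $\eavg^n\le\emax^n$, it remains to study a sequence of codes and decoders whose average error $\bar e$ is $O(w^{-r})$. All estimates below are uniform in the symbol $c$.

\emph{Step 2: most of the mass is on letters of probability about $1/w$.} Put $\Lambda=\ln q$, $\alpha=1/\Lambda$ and $A=\Lambda^{n+2}$. By Markov's inequality, all but $o(m)$ symbols satisfy
\begin{equation}\label{eq:reliable}
\err(c)\le\Lambda w^{-r}.
\end{equation}
For large $q$ we have $k=m-q>q^{j/2}$. Hence $j\le J$, and $j<J$ if $k\le q^{J/2}$. Since the maximizer is unique, there is a fixed $\gamma>0$ such that $\psi_h\ge q^\gamma w^{-r}$ for all $h\ne j$, including $h=n+1$.

Apply Lemma~\ref{lm:bands} to the following $J$ intervals:
\[
[\theta_{h+1},\theta_h]\ \ (1\le h<J,\ h\ne j-1),\qquad[0,\theta_J],\qquad[A/w,\theta_{j-1}].
\]
For all but the last, the lemma bounds the error from below by $q^{\gamma-o(1)}w^{-r}$. For the last, the bound is $\frac12\alpha^{j-1}A^rw^{-r}\ge\frac12\Lambda^3w^{-r}$. Each of these contradicts~\eqref{eq:reliable}, and the number of exceptions is $o(m)$. So all but $o(m)$ symbols have mass less than $\alpha$ in each of the intervals.

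The intervals cover every value outside $(\theta_j,A/w)$, and $\theta_j=k^{1/j}/(Aq)\ge1/(2Aw)$. Consequently there is a subcode $\cC'$ of size $(1-o(1))m$ whose symbols satisfy~\eqref{eq:reliable} and
\[
\mu_c\triangleq c(S_c)\ge1-n\alpha,\qquad\text{where}\quad S_c\triangleq\Big\{x:\frac1{2Aw}\le c(x)\le\frac Aw\Big\}.
\]
Note that $|S_c|\le2Aw$. For $c\in\cC'$, let $\hat c$ be $c$ conditioned on $S_c$, and put
\[
\kappa_c=\sum_{x\in S_c}\hat c(x)^2,\qquad y_c=|S_c|\kappa_c,\qquad z_c=|S_c|/w.
\]
By the Cauchy--Schwarz inequality, $y_c\ge1$. We write $\langle\cdot\rangle$ for the average over $\cC'$.

\emph{Step 3: the sets $S_c$ are not too large.} As in Lemma~\ref{lm:repeat}, let $G_c=\{\bfx\in S_c^j:\cD(\bfx^+)=c\}$. Every word in $S_c^n$ has probability at least $(2Aw)^{-n}$. By~\eqref{eq:reliable},
\[
|S_c|^j-|G_c|\le(2Aw)^n\Lambda w^{-r}=(2A)^n\Lambda w^{j-1}=o(w^j).
\]
The sets $G_c$ are disjoint, so their sizes sum to at most $q^j=mw^j$. Therefore
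\begin{equation}\label{eq:z}
\langle z_c^j\rangle\le1+o(1).
\end{equation}

\emph{Step 4: the error from words with $j-1$ distinct letters.} Let $Y\subseteq\Sigma_q^n$ be the set of these words, so that $|Y|\le\beta q^{j-1}$. Each word is decoded to one symbol, and a word of $S_c^n$ has probability at most $(A/w)^n$ under $c$. Hence
\begin{equation}\label{eq:Y}
m\bar e\ge\sum_{c\in\cC'}c(Y\cap S_c^n)-\beta q^{j-1}(A/w)^n.
\end{equation}
The subtracted term equals $\beta A^n(w/q)\,mw^{-r}=o(mw^{-r})$.

Fix a partition of the $n$ reads into $j-1$ classes, of sizes $b_1,\dots,b_{j-1}$. Jensen's inequality gives $\sum_x\hat c(x)^b\ge\kappa_c^{b-1}$ for every integer $b\ge1$. So the words of $S_c^n$ that are constant on each class have total probability
\[
\prod_{h=1}^{j-1}\sum_{x\in S_c}c(x)^{b_h}\ge\mu_c^n\kappa_c^r.
\]
Those in which two classes carry the same letter contribute at most $n^2(2Aw)^{j-2}(A/w)^n=o(w^{-r})$. The remaining words lie in $Y$ and determine the partition. We sum over the $\beta$ partitions and substitute $\kappa_c=y_c/(z_cw)$ in~\eqref{eq:Y}, to obtain
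\begin{equation}\label{eq:e}
\frac{\bar e}{\beta w^{-r}}\ge(1-o(1))\big\langle(y_c/z_c)^r\big\rangle-o(1).
\end{equation}

\emph{Step 5: conclusion.} For $y\ge1$ and $z>0$, let
\[
F(y,z)=j(y/z)^r+rz^j-j-r.
\]
By the weighted arithmetic--geometric mean inequality, $F\ge0$, with equality only at $(1,1)$. By~\eqref{eq:z},
\[
\big\langle(y_c/z_c)^r\big\rangle\ge1+\tfrac1j\langle F(y_c,z_c)\rangle-o(1).
\]
Together with~\eqref{eq:e}, this gives $\bar e\ge(1-o(1))\beta w^{-r}$ and proves the first part.

If $\bar e=(1+o(1))\beta w^{-r}$, the same inequalities give $\langle F(y_c,z_c)\rangle\to0$. The function $F$ is continuous and its sublevel sets are compact. Hence $y_c=1+o(1)$ and $z_c=1+o(1)$ for all but $o(m)$ symbols. By the Cauchy--Schwarz inequality,
\[
\sum_{x\in S_c}\Big|\hat c(x)-\frac1{|S_c|}\Big|\le\sqrt{y_c-1},
\]
and the total variation distance between $c$ and $\hat c$ is $1-\mu_c=o(1)$. This proves the second part.\hfill$\square$

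\end{document}
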